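# Error-correcting disjunct matrices with few columns: block designs and repeated individual tests

Claude

*Autonomous unpublished manuscript*

## 1 Block designs as error-correcting disjunct matrices

Suppose a screening experiment has $N$ items, at most $d$ of them positive, and must survive $e_0$ false positive and $e_1$ false negative outcomes. Put $r=e_0+e_1+1$. Two simple schemes are available. We can test each item alone $r$ times, or we can pool the items along the blocks of a design in which every point lies on $d+r$ blocks. When is either scheme the best possible?

Let $t(d,r,N)$ be the minimum number of rows of a $d^r$-disjunct matrix with $N$ columns. In this section we prove that, for $d\ge 2r$,

$$t(d,r,N)\ \ge\ \min\left\{rN,\ \frac{N(d+r)^2}{N+d+r-1}\right\}. \tag{1}$$

Thus, for $d\ge 2r$, a Steiner system $S(2,k,N)$ with $d+r$ blocks through each point is exactly optimal unless repetition is cheaper. Under the same assumption, a slight refinement of (1) determines $t(d,r,N)$ asymptotically for all $N\le(d+r)^2$.

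Section 2 treats all $d$ and $r$. There we show that repetition is optimal among $d^r$-disjunct matrices whenever

$$N\le 1+2\sum_{i\ge0}\max\{d-ir,\,0\}.$$

This threshold is exact when $r>d/2$ and $(d,r)\ne(1,1)$. It is asymptotically exact as $d\to\infty$, uniformly in $r$.

### 1.1 Disjunct matrices and linear spaces

We use the notation of [1]. A column $\mathbf M^j$ of a binary $t\times N$ matrix $\mathbf M$ is viewed as a subset of $[t]$, and $\mathbf M[S]=\bigcup_{j\in S}\mathbf M^j$. An element of $\mathbf M^j$ is *private* if it lies in no other column.

**Definition 1.1.** For positive integers $d,r$, the matrix $\mathbf M$ is *$d^r$-disjunct* if $|\mathbf M^j\setminus\mathbf M[S]|\ge r$ whenever $j\notin S$ and $|S|\le d$.

A matrix that tolerates the errors under an arbitrary decoder is $(d-1)^r$-disjunct [1, Section 1.3]. So our lower bounds apply to every decoder once $d$ is replaced by $d-1$.

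Throughout, $w=d+r$. If all columns have weight at least $w$ and any two share at most one row, then $\mathbf M$ is $d^r$-disjunct. This construction goes back to Kautz and Singleton [14].

**Definition 1.2.** A *$(k,w)$-space* is a family of blocks of size $k$ or $k+1$ such that any two points lie on exactly one common block and every point lies on exactly $w$ blocks. Its incidence matrix has the blocks as rows and the points as columns.

A $(k,w)$-space on $N=(k-1)w+1$ points is the same thing as a Steiner system $S(2,k,N)$. For integers $k\ge1$, define

$$\beta_k(N)=\frac{2kw-N+1}{k(k+1)},\qquad \beta(N)=\max_{k\ge1}\beta_k(N).$$

The line $\beta_k$ meets the convex function $w^2/(N+w-1)$ at $N-1=(k-1)w$ and at $N-1=kw$. Consequently,

$$\beta(N)=\beta_k(N)\ge\frac{w^2}{N+w-1}\qquad\text{when }(k-1)w\le N-1\le kw. \tag{2}$$

To count rows, we split each row equally among the columns containing it. If row $i$ has weight $s_i+1$, define the *cost* of column $j$ to be

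$$W_j=\sum_{i\in\mathbf M^j}\frac1{s_i+1}.$$

Then $\sum_jW_j$ is the number of nonzero rows.

**Lemma 1.3.** *For integers $k\ge1$, $s\ge0$ and real $y\in[0,1]$,*

$$sy^2+\frac{k(k+1)}{s+1}\ge 2ky,$$

*with equality if and only if $y=1$ and $s\in\{k-1,k\}$.*

*Proof.* If $s\ge k$, the left side is at least $sy^2+k^2/s\ge2ky$. Equality holds throughout exactly when $s=k$ and $y=1$. If $s<k$, the difference of the two sides is strictly decreasing in $y\in[0,1]$, and at $y=1$ it equals $(k-s)(k-s-1)/(s+1)$. □

In a $(k,w)$-space, summing the equality case over the blocks through point $j$ gives $N-1+k(k+1)W_j=2kw$. Hence such a space has exactly $N\beta_k(N)=N\beta(N)$ blocks.

### 1.2 Lower bounds

#### 1.2.1 Known bounds

Dyachkov, Rykov and Rashad [5] bounded the rate of $d^r$-disjunct matrices. For matrices with few columns, our starting point is the following analog of Bassalygo's bound.

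**Proposition 1.4** (Proposition 1.14 of [1]). $t(d,r,N)\ge\min\{(d+1)(d/2+r)+r-1,\ rN\}$.

The second term of (1) is Johnson's bound [13] for columns of weight $w$ with pairwise intersections at most one. We need it without any assumption on weights or intersections. Balding and Torney [3] proved the optimality of certain Steiner systems, with blocks as columns, for $d\le2$. For $r=1$ and a prescribed column weight, optimality results for Steiner systems are due to Erdős, Frankl and Füredi [7] and to Chin [4].

For $r=1$, Erdős, Frankl and Füredi conjectured that $N>t$ forces $t\ge(d+1)^2$. Huang and Liu [12] recently proved $t\ge d^2+d+2$. Hu and Zhang [11] then proved the full conjecture by means of the following inequality.

**Lemma 1.5** (Lemma 2.2 of [11]). *Suppose at least $\kappa$ members of a family are needed to cover its ground set $X$. If a random member contains each $i\in X$ with probability $p_i>0$, then $\sum_{i\in X}1/p_i\ge\kappa^2$.*

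Combined with the counting in Section 1.2.3, this lemma would give our bounds with $d+1$ in place of $d+r$. That suffices for the leading term when $r=o(d)$. It gives neither the exact results for $r\ge2$ nor the leading term when $r$ is proportional to $d$.

The obstacle is that error tolerance does not raise the covering number. For example, any $d$ out of $d+1$ disjoint $r$-sets miss $r$ points, yet the covering number is $d+1$. We therefore need an inequality about *partial* covers.

#### 1.2.2 A partial covering inequality

A *system* is a finite set $X$ together with a finite list $\mathcal F$ of subsets, repetitions allowed. Write $\mathcal F^+$ for $\mathcal F$ with all singletons appended. Any $Y\subseteq X$ is again a system, with members $A\cap Y$ for $A\in\mathcal F$.

**Definition 1.6.** For $d\ge0$ and $r\ge1$, a system is *$(d,r)$-resilient* if any $d$ or fewer members of $\mathcal F^+$ leave at least $r$ points uncovered. A *weighting* is a vector $\mathbf y\in[0,1]^X$ with $\sum_{i\in A}y_i^2\le1$ for all $A\in\mathcal F$. Let $\Phi(X)$ be the maximum of $\sum_iy_i$ over all weightings.

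If $X$ is $(d,r)$-resilient, then $|X|\ge d+r$. If also $d\ge1$ and $T\in\mathcal F^+$, then $X\setminus T$ is $(d-1,r)$-resilient.

We want to show that $\Phi(X)\ge d+r$ when $d\ge2r$. The plan is to remove one member at a time while tracking both $\Phi$ and the number of points. The next lemma uses a dual solution of small support, a device familiar from Füredi's work on fractional matchings [8].

**Lemma 1.7.** *Let $|X|=m\ge1$, $\Phi=\Phi(X)$ and $\rho=m/\Phi$. There is a random member $T$ of $\mathcal F^+$ such that*

$$\mathrm E\,[\Phi-\Phi(X\setminus T)]\ge\frac12\left(\rho+\frac1\rho\right)\qquad\text{and}\qquad \mathrm E\,|T|\ge\rho^2 .$$

*Proof.* The number $\Phi$ is the maximum of $\sum_iy_i$ over $\mathbf y\in\mathbb R^X$ subject to $\sum_{i\in A}y_i^2\le1$ for all $A\in\mathcal F^+$. This convex program is strictly feasible. At an optimum $\mathbf y$ there are therefore multipliers $\lambda_A\ge0$, supported on tight constraints, with

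$$y_i\sum_{A\ni i}\lambda_A=1\qquad\text{for all } i\in X.$$

In particular, every $y_i$ is positive. By Carathéodory's theorem for cones, we may assume that at most $m$ multipliers are nonzero. Put $a_A=\sum_{i\in A}y_i$. Then

$$\sum_A\lambda_A=\sum_A\lambda_A\sum_{i\in A}y_i^2=\Phi,\qquad \sum_A\lambda_Aa_A=m .$$

For any member $T$ and any weighting $\mathbf z$ of $X\setminus T$,

$$2\sum_{i\notin T}z_i\le\sum_{i\notin T}\left(y_i+\frac{z_i^2}{y_i}\right)=\Phi-a_T+\sum_{A\ne T}\lambda_A\sum_{i\in A\setminus T}z_i^2\le2\Phi-a_T-\lambda_T .$$

Hence $\Phi-\Phi(X\setminus T)\ge(a_T+\lambda_T)/2$.

Choose $T$ with probability $\lambda_T/\Phi$. Then $\mathrm E\,a_T=\rho$. By Cauchy–Schwarz and the bound on the support,

$$\mathrm E\,\lambda_T=\frac1\Phi\sum_A\lambda_A^2\ge\frac{\Phi}{m}=\frac1\rho.$$

This proves the first inequality. Cauchy–Schwarz also gives $|T|\ge a_T^2$, so $\mathrm E|T|\ge(\mathrm E\,a_T)^2=\rho^2$. □

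Next we show that a counterexample must have many points.

**Lemma 1.8.** *If $X$ is $(d,r)$-resilient and $\Phi(X)<d+r$, then $|X|\ge2d+r$.*

*Proof.* We induct on $d$, the case $d=0$ being the definition. Since $|X|\ge d+r>\Phi(X)$, we have $\rho>1$. By Lemma 1.7, some $T$ satisfies $\Phi(X)-\Phi(X\setminus T)>1$. Deleting one point lowers $\Phi$ by at most $1$, so $|T|\ge2$. The induction hypothesis applies to $X\setminus T$ and gives $|X|-2\ge2(d-1)+r$. □

**Theorem 1.9.** *If $d\ge2r$, then every $(d,r)$-resilient system has $\Phi(X)\ge d+r$.*

*Proof.* By Lemma 1.7, some member can always be removed so that $\Phi$ drops by at least $1$. It is thus enough to treat $d=2r$. For $1\le j\le2r$, define

$$\zeta_j=\frac{2r-j}{6r+j},\qquad \mu_j=\frac{r\zeta_j}{j}.$$

We prove by induction on $j$ that every $(j,r)$-resilient system with $m$ points satisfies

$$j+r-\Phi\le\mu_j\,(m-j-r). \tag{3}$$

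Since $\mu_{2r}=0$, this proves the theorem.

Write $u=j+r$ and $x=m-u\ge0$. Inequality (3) is trivial if $\Phi\ge u$. So assume $\Phi<u$. Then $x\ge j$ by Lemma 1.8.

Consider first $j=1$. Every member has at most $m-r=x+1$ points. With $v=\sqrt{x+1}\ge\sqrt2$, the constant weighting $1/v$ gives $\Phi\ge(r+v^2)/v$. Therefore

$$1+r-\Phi\le\frac{r-v}{v(v+1)}\,x\le\frac{r-1}{3}\,x\le\frac{r(2r-1)}{6r+1}\,x=\mu_1x .$$

Now let $j\ge2$, and suppose that $u-\Phi>\mu_jx$. Abbreviate $\mu=\mu_{j-1}$ and $\zeta=\zeta_{j-1}$, so that $0\le\zeta_j<\zeta<1/3$. Apply the induction hypothesis to $X\setminus T$, with $T$ from Lemma 1.7, and take expectations:

$$u-1-\Phi+\frac12\left(\rho+\frac1\rho\right)\le\mu\,(x+1-\rho^2).$$

It follows that

$$g(\rho):=\frac{(\rho-1)^2}{2\rho}+\mu(\rho^2-1)<(\mu-\mu_j)\,x. \tag{4}$$

We next eliminate $x$. Let $\sigma=(u+j)/(u-r\zeta_j)$. Because $\Phi<u-\mu_jx\le u-\mu_jj$,

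$$\rho-1=\frac{x+u-\Phi}{\Phi}>\frac{(1+\mu_j)\,x}{u-\mu_jj}=\frac xj\,(\sigma-1).$$

In particular $\rho>\sigma>1$. The function $g(\rho)/(\rho-1)$ is positive and increasing for $\rho>1$, so $g(\rho)\ge(x/j)\,g(\sigma)$. Then (4) gives

$$g(\sigma)<j(\mu-\mu_j)=\mu+r(\zeta-\zeta_j).$$

Since $r(\zeta-\zeta_j)=(1+\zeta)(1+\zeta_j)/8$, we obtain

$$\frac{(\sigma-1)^2}{2\sigma}+\mu(\sigma^2-2)<\frac{(1+\zeta)^2}{8}. \tag{5}$$

It remains to see that (5) is false. From $2r-j=(6r+j)\zeta_j$ and $r\zeta_j\le u/3$ we get

$$\frac53-\sigma=\frac{u\,\zeta_j}{3(u-r\zeta_j)}\le\frac\zeta2 .$$

The convex function $(\sigma-1)^2/(2\sigma)$ has value $2/15$ and slope $8/25$ at $\sigma=5/3$. So the first term of (5) is at least $2/15-4\zeta/25$. For the second term, note that

$$\mu=\frac{\zeta(1+\zeta)}{2(1-3\zeta)},\qquad \sigma^2-2\ge\frac79-\frac{5\zeta}3\ge\frac79(1-3\zeta).$$

Hence the left side of (5) minus the right side is at least

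$$\frac2{15}-\frac{4\zeta}{25}+\frac{7\zeta(1+\zeta)}{18}-\frac{(1+\zeta)^2}8=\frac1{120}-\frac{19\zeta}{900}+\frac{19\zeta^2}{72}.$$

This is positive because $\zeta<1/3$ and $19/2700<1/120$. The contradiction proves (3). □

**Remark 1.10.** Some restriction on $r/d$ is necessary. Take the lines of $20$ disjoint Fano planes. Any $39$ lines or singletons cover at most $3\cdot20+2\cdot19=98$ of the $140$ points, so this system is $(39,42)$-resilient. However, $\Phi=140/\sqrt3<81$.

#### 1.2.3 Our bounds

The *system of column $j$* has ground set $\mathbf M^j$ and the $N-1$ members $\mathbf M^j\cap\mathbf M^{j'}$, $j'\ne j$. Element $i$ lies in exactly $s_i$ of these members.

**Lemma 1.11.** *Let $\mathbf M$ be $d^r$-disjunct. If column $j$ has at least $r$ private elements, then $W_j\ge r$. Otherwise its system is $(d,r)$-resilient.*

*Proof.* The first statement is clear. For the second, consider $a$ members and $b$ singletons with $a+b\le d$. Let $U$ be the set missed by the $a$ members.

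Any $d$ or fewer other columns miss at least $r$ elements of $\mathbf M^j$, and one of these elements is not private. So we can add $b$ further columns, one at a time, each covering a new element of $U$. At least $r$ elements remain afterwards. Thus $|U|\ge r+b$, as required. □

**Theorem 1.12.** *Let $d\ge2r$. Then, for every $N$,*

$$t(d,r,N)\ge N\min\{r,\beta(N)\}.$$

*In particular, (1) holds. Suppose further that $\beta(N)<r$ and $(k-1)w\le N-1\le kw$. Then the $d^r$-disjunct matrices with $N$ columns and exactly $N\beta(N)$ rows are precisely the incidence matrices of $(k,w)$-spaces on $N$ points.*

*Proof.* Choose $k$ as in (2). Consider a column $j$ with $W_j<r$. Its system is $(d,r)$-resilient by Lemma 1.11. Let $\mathbf y$ be an optimal weighting. Adding the constraints of the $N-1$ members gives $\sum_is_iy_i^2\le N-1$. By Lemma 1.3 and Theorem 1.9,

$$N-1+k(k+1)W_j\ \ge\ \sum_{i\in\mathbf M^j}\left(s_iy_i^2+\frac{k(k+1)}{s_i+1}\right)\ \ge\ 2k\sum_{i\in\mathbf M^j}y_i\ \ge\ 2kw. \tag{6}$$

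So every column costs at least $\min\{r,\beta(N)\}$, and the bound follows by summing over $j$.

Suppose $t=N\beta(N)<rN$. Then there is no zero row, and (6) is tight for every column. Tightness of the middle inequality gives $y_i=1$ and $s_i+1\in\{k,k+1\}$ for all $i$. The last inequality then gives $|\mathbf M^j|=w$. The first shows that every other column meets $\mathbf M^j$ exactly once. Thus $\mathbf M$ is the incidence matrix of a $(k,w)$-space. The converse was shown in Section 1.1. □

**Corollary 1.13.** *Let $d\ge2r$, $kr\ge d+r$ and $N=(k-1)(d+r)+1$. If an $S(2,k,N)$ exists, then*

$$t(d,r,N)=\frac{N(N-1)}{k(k-1)}.$$

*If $kr>d+r$, only Steiner systems attain this number of rows. In particular, for $2\le r\le d/2$ and $q=d+r-1$, we have*

$$t(d,r,q^2+q+1)\ge q^2+q+1,$$

*with equality if and only if there is a projective plane of order $q$.*

Theorem 1.9 also yields an error-correcting form of the theorem of Hu and Zhang. The linear dependence argument below is theirs.

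**Corollary 1.14.** *If $d\ge2r$, a $t\times N$ $d^r$-disjunct matrix with $N>t$ has $t\ge w^2$. If in addition $w$ is a prime power, then $t(d,r,N)=w^2$ for $w^2\le N\le w^2+w$.*

*Proof.* The columns are nonzero and linearly dependent. So there are disjoint nonempty $P,Q\subseteq[N]$ and positive coefficients with

$$\sum_{j\in P}a_j\mathbf M^j=\sum_{j\in Q}b_j\mathbf M^j=:\mathbf c.$$

We may assume that $a=\sum_Pa_j\ge b=\sum_Qb_j$. A column $j\in P$ has no private element, so its system is resilient. An optimal weighting satisfies $\sum_{i\in\mathbf M^j}c_iy_i^2\le b$. Theorem 1.9 and Cauchy–Schwarz now give

$$w^2\le b\sum_{i\in\mathbf M^j}1/c_i.$$

Multiplying by $a_j$ and summing over $P$ yields $aw^2\le bt$, so $t\ge w^2$. For the matching upper bound, use $N$ lines of an affine plane of order $w$ as columns. □

### 1.3 Upper bounds

We use two standard existence theorems.

- For fixed $k$ and $\lambda$, a $2$-$(v,k,\lambda)$ design exists for all large $v$ with $(k-1)\mid\lambda(v-1)$ and $k(k-1)\mid\lambda v(v-1)$ (Wilson [17]).
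- For fixed $K$, a resolvable $S(2,K,v)$ exists for all large $v\equiv K\pmod{K(K-1)}$ (Ray-Chaudhuri and Wilson [15]).

**Proposition 1.15.** *Let $d,r$ be any positive integers.*

*(a) If $q\ge w$ is prime and $N\le q^2$, then $t(d,r,N)\le wq$.*

*(b) For each $k\ge2$ there is a constant $c_k$, depending only on $k$, such that $t(d,r,N)\le N(\beta(N)+c_k)$ whenever $(k-1)w\le N-1\le kw$.*

*Proof.* Part (a) is from [14]. Evaluate the polynomials of degree at most one over $\mathbb F_q$ at $w$ points, and concatenate with the identity code.

For (b), fix $K$ such that both an $S(2,k,K)$ and an $S(2,k+1,K)$ exist. Take a resolvable $S(2,K,v)$ with $N\le v\le N+O_k(1)$. In some parallel classes, replace each block by an $S(2,k,K)$. In the remaining classes, replace each block by an $S(2,k+1,K)$.

The result is a $(k,w')$-space. As the number of classes of the first kind grows, $w'$ runs from $(v-1)/k$ to $(v-1)/(k-1)$ in steps of size $O_k(1)$. So we can arrange that $w\le w'\le w+O_k(1)$. The number of blocks is then

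$$v\,\frac{2kw'-v+1}{k(k+1)}=N\beta(N)+O_k(N).$$

Keep any $N$ of the columns. □

**Theorem 1.16.** *Let $d\ge2r$.*

*(a) If $N\le Cw$ for a constant $C$, then $t(d,r,N)=N\big(\min\{r,\beta(N)\}+O_C(1)\big)$.*

*(b) As $d\to\infty$, uniformly for $r\le d/2$ and $N\le w^2$,*

$$t(d,r,N)=(1+o(1))\,N\min\{r,\beta(N)\}.$$

*Proof.* The lower bounds are Theorem 1.12, and $t(d,r,N)\le rN$ always holds. If $N\le w$, then $\beta(N)\ge w/2\ge r$ and we are done. Otherwise (a) follows from Proposition 1.15(b).

For (b), fix a large $C$. If $w<N\le Cw$, then $\beta(N)\ge w/(C+1)$, so Proposition 1.15(b) gives $t\le(1+o(1))N\beta(N)$. If $Cw<N\le w^2$, then $N\beta(N)\ge w^2C/(C+1)$ by (2). In this range, Proposition 1.15(a) and the prime number theorem give $t\le(1+o(1))w^2$. Finally let $C\to\infty$. □

**Remark 1.17.** Bound (1) can fail when $r/d$ exceeds $\sqrt2$. A $2$-$(N,k,2)$ design with $R$ blocks through each point is $d^r$-disjunct when $2d+r=R$. Fix $c>\sqrt2$ and $k$, and let $N\to\infty$ with $r/d\to c$. The design eventually has fewer than $R^2/2$ blocks. For large $k$, the right side of (1) is arbitrarily close in ratio to $w^2$, and $w/R\to(1+c)/(2+c)>1/\sqrt2$.

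**Open Problem 1.18.** Does the bound of Theorem 1.12 hold for all $r\le\sqrt2\,d$? By Remark 1.10, this cannot be settled merely by widening the range of Theorem 1.9.

## 2 Repeated individual testing

Appending a column with $r$ new private rows shows that $t(d,r,N+1)\le t(d,r,N)+r$. So once repetition is beaten, it stays beaten. Let $N^*(d,r)$ be the largest $N$ with $t(d,r,N)=rN$. With $k=\lceil d/r\rceil$, define

$$L(d,r)=1+2\sum_{i\ge0}\max\{d-ir,0\}=1+k\big(2d-(k-1)r\big).$$

From $(k-1)r\le d\le kr$ and (2), one checks that

$$(k-1)w\le L-1\le kw,\qquad \beta(L)=\beta_k(L)=r,\qquad L\ge1+\frac{dw}{r}. \tag{7}$$

### 2.1 Lower bounds

#### 2.1.1 Known bounds

The error-free question was studied by Huang and Hwang [10]. By [11], $N^*(d,1)\ge(d+1)^2$, with equality when $d+1$ is a prime power. This is stronger than the bound $L(d,1)=d^2+d+1$, so our contribution concerns $r\ge2$. For general $r$, Proposition 1.4 gives a lower bound of roughly $d^2/(2r)+d$.

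The next bound follows from the usual averaging argument; see [6, 9] for bounds of this kind. The case $d=1$ is inequality (10) of [1].

**Proposition 2.1.** *For all $d,r$, we have $N^*(d,r)\ge2d+1$.*

*Proof.* Let $N=2d+1$. There are $N\binom{2d}d$ pairs $(j,S)$ with $|S|=d$ and $j\notin S$. Each needs $r$ rows in $\mathbf M^j\setminus\mathbf M[S]$. The number of pairs served by a row of weight $s+1$ is

$$(s+1)\binom{2d-s}{d}\le(s+1)2^{-s}\binom{2d}d\le\binom{2d}d.$$

Hence $t\ge rN$. □

#### 2.1.2 Our bounds

Theorem 1.12 gives $N^*\ge L$ for $r\le d/2$, and Proposition 2.1 gives it for $r\ge d$. Between these ranges we need inequality (6) only for $k=2$. We obtain it from a second potential.

For a system $(X,\mathcal F)$, define

$$\Psi(X)=\frac14\min_{\mathcal G}\left(|\mathcal G|+\sum_{i\in X}\frac6{s_i(\mathcal G)+1}\right).$$

Here $\mathcal G$ ranges over the sublists of $\mathcal F$, and $s_i(\mathcal G)$ counts the members of $\mathcal G$ containing $i$. Every weighting satisfies $\sum_is_i(\mathcal G)y_i^2\le|\mathcal G|$. So Lemma 1.3 with $k=2$ gives $\Psi(X)\ge\Phi(X)$.

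**Lemma 2.2.** *Suppose $X\ne\emptyset$ and $\rho=|X|/\Psi(X)>4/3$. Then some $A\in\mathcal F$ satisfies*

$$\Psi(X)-\Psi(X\setminus A)\ge3\rho/4\qquad\text{and}\qquad|A|\ge3.$$

*If $\rho>2$, then moreover $|A|\ge6$.*

*Proof.* Fix an optimal $\mathcal G$ and write $s_i=s_i(\mathcal G)$. Let $m_0$ be the number of points with $s_i=0$. For $A\in\mathcal G$, put

$$a_A=\sum_{i\in A}\frac1{s_i},\qquad b_A=\sum_{i\in A}\frac6{s_i(s_i+1)}.$$

Dropping $A$ from $\mathcal G$ changes the minimized expression by $b_A-1$, so $b_A\ge1$. Also,

$$|X|=m_0+\sum_{A\in\mathcal G}a_A,\qquad 4\Psi(X)=6m_0+\sum_{A\in\mathcal G}(1+b_A).$$

As $6\rho>4$, some $A\in\mathcal G$ has $4a_A\ge\rho(1+b_A)$. Using the sublist $\mathcal G\setminus\{A\}$ on $X\setminus A$, we get

$$
\begin{aligned}
4\big(\Psi(X)-\Psi(X\setminus A)\big)&\ge1+6a_A-b_A\\
&\ge1+\frac{3\rho}2+\left(\frac{3\rho}2-1\right)b_A\\
&\ge3\rho .
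\end{aligned}
$$

Finally, if $|A|\le D$, then

$$1+b_A\ge\sum_{i\in A}\frac1{s_i}\left(\frac{s_i}D+\frac6{s_i+1}\right).$$

For integers $s\ge1$ we have $s/2+6/(s+1)\ge3$ and $s/5+6/(s+1)\ge2$. Indeed, these are equivalent to $(s-2)(s-3)\ge0$ and $(s-4)(s-5)\ge0$. Thus $|A|\le2$ would force $\rho\le4/3$, and $|A|\le5$ would force $\rho\le2$. □

**Lemma 2.3.** *If $d\ge r$, then every $(d,r)$-resilient system has $\Psi(X)\ge d+r$.*

*Proof.* Suppose $\Psi(X)<d+r$, and set $X_d=X$. Write $m_j=|X_j|$, $\Psi_j=\Psi(X_j)$ and $\rho_j=m_j/\Psi_j$. As long as $j\ge1$ and $\rho_j>4/3$, obtain $X_{j-1}$ from $X_j$ by removing the set given by Lemma 2.2. Let $h$ be the index at which this process stops.

Each step lowers $\Psi$ by more than $1$. So for $h\le j\le d$, the system $X_j$ is $(j,r)$-resilient and

$$1\le\Phi(X_j)\le\Psi_j<j+r.$$

Lemma 1.8 gives $m_j\ge2j+r$. If $\rho_h\le4/3$, then $3(2h+r)<4(h+r)$, so $h<r/2$. Otherwise $h=0$. In either case $X_r$ is defined and $\Psi_r<2r$. We derive a contradiction using the following claim.

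**Claim.** If $h\le i\le r$ and $\rho_i\le2$, then

$$4\Psi_r^2\ge\big(m_i+3(r-i)\big)^2+4\Psi_i^2-m_i^2.$$

To prove the claim, put $n_j=m_i+3(j-i)\le m_j$ and $Q_j=4\Psi_j^2-n_j^2$ for $i\le j\le r$. For $j>i$ we have $0\le\Psi_{j-1}\le\Psi_j-3n_j/(4\Psi_j)$. Squaring gives

$$Q_{j-1}\le\left(1-\frac9{4\Psi_j^2}\right)Q_j .$$

The factor lies in $(0,1)$ because $\Psi_j>\Psi_{j-1}+1\ge2$. Since $Q_i\ge0$, it follows that $Q_r\ge Q_i$, which is the claim.

There are now three cases.

(i) Suppose $\rho_h\le4/3$. Then $4\Psi_h^2-m_h^2\ge m_h^2\ge(r+2h)^2\ge8rh$. The claim with $i=h$ gives $4\Psi_r^2\ge(4r-h)^2+8rh\ge16r^2$, a contradiction.

(ii) Suppose $h=0$ and $\rho_i\le2$ for some $i\le r$. Then $m_i\ge r+3i$, and the claim again gives $4\Psi_r^2\ge16r^2$.

(iii) Suppose $h=0$ and $\rho_j>2$ for all $j\le r$. Then $m_j\ge r+6j$ for these $j$. If $1\le j\le r$ and $\Psi_j<2j$, then $\rho_j>3$, and so $\Psi_{j-1}<2(j-1)$. Starting from $\Psi_r<2r$, we reach $\Psi_0<0$, which is impossible. □

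**Theorem 2.4.** *If $d\ge r$, then $t(d,r,N)\ge N\min\{r,\beta_2(N)\}$ for every $N$. In particular, for $d/2\le r\le d$, every Steiner triple system on $2(d+r)+1$ points gives an optimal $d^r$-disjunct matrix.*

*Proof.* A column with $W_j<r$ has a resilient system by Lemma 1.11. Taking $\mathcal G=\mathcal F$ and applying Lemma 2.3 gives $N-1+6W_j\ge4w$. That is, $W_j\ge\beta_2(N)$. Now sum over the columns. For the last statement, note that $\beta_2(2w+1)=w/3\le r$. □

**Corollary 2.5.** *For all positive integers $d,r$ and all $N\le L(d,r)$, we have $t(d,r,N)=rN$.*

*Proof.* It suffices to take $N=L$. In view of (7), use Theorem 1.12 when $r\le d/2$, Theorem 2.4 when $d/2<r<d$, and Proposition 2.1 when $r\ge d$. □

### 2.2 Upper bounds

A *partial triple system* is a family of triples in which no pair occurs twice. We use two known facts.

- For even $N$, there is a partial triple system on $N$ points with $\lfloor N(N-2)/6\rfloor$ triples (Schönheim [16]).
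- If there is a partial triple system on $N$ points with $n$ triples, then there is one with $n$ triples whose point degrees differ by at most one (Andersen, Hilton and Mendelsohn [2]).

**Theorem 2.6.** *For all positive integers $d,r$, we have $N^*(d,r)\ge L(d,r)$. Moreover:*

*(a) If $r>d/2$ and $(d,r)\ne(1,1)$, then*

$$N^*(d,r)=L(d,r)=\max\{2d+1,\ 4d-2r+1\}.$$

*(b) For fixed $\epsilon>0$ and $r\ge\epsilon d$, we have $N^*(d,r)=L(d,r)+O_\epsilon(1)$.*

*(c) As $d\to\infty$, we have $N^*(d,r)=(1+o(1))\,L(d,r)$, uniformly in $r$.*

*Proof.* The lower bound is Corollary 2.5. For later use, let $q$ be the least prime above $w$. Applying Proposition 1.15(a) with $N=\lfloor wq/r\rfloor+1\le q^2$ gives

$$N^*(d,r)\le wq/r. \tag{8}$$

(a) We must beat repetition at $N=L+1$.

Suppose first that $r>d$, so $N=2d+2$. Use all pairs of items as rows, together with $r-d-1$ copies of the identity matrix. Columns have weight $w$ and pairwise meet once. There are $rN-N/2$ rows.

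Now suppose $d/2<r\le d$ and $d\ge2$, so $N=4d-2r+2$. Put

$$b=N-1-w=3(d-r)+1.$$

Since $2r\ge d+1$, we have $b\le(N-2)/2$. By the two facts above, there is a partial triple system with $\lfloor Nb/3\rfloor$ triples and maximum degree at most $b$. Use its triples and all uncovered pairs as rows. Every column has weight at least $N-1-b=w$, and any two columns meet once. The number of rows is

$$\binom N2-2\left\lfloor\frac{Nb}3\right\rfloor\le rN-\frac N6+\frac43,$$

which is less than $rN$ when $N>8$.

Two cases have $N\le8$, and in each the system consists of two disjoint triples. For $d=r=2$, the construction has $11<12$ rows. For $d=r=3$, the two points outside the triples have weight $w+1$. Deleting the pair joining them leaves $23<24$ rows.

(b) By (a) and (8), we may assume $r\le d/2$. Then $k=\lceil d/r\rceil$ satisfies $2\le k\le1/\epsilon+1$. Fix an integer

$$c>(k+1)(k+2)\max\{c_k,c_{k+1}\}.$$

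If $w<c$, then (8) gives $N^*=O_\epsilon(1)$. Otherwise, (2) and (7) give

$$\beta(L+c)\le r-\frac{c}{(k+1)(k+2)}.$$

Proposition 1.15(b) then shows that $t(d,r,L+c)<r(L+c)$.

(c) Fix $\epsilon>0$. For $r\ge\epsilon d$, use (b) and $L>2d$. For $r<\epsilon d$, inequalities (7) and (8) give

$$N^*/L\le q/d\le1+\epsilon+o(1).$$

Let $\epsilon\to0$. □

**Open Problem 2.7.** Determine $N^*(d,r)$ exactly for $2\le r\le d/2$.
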